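# The Perturbation Update of Online Directional Regression: Inconsistency and a Sharp Instability Threshold for Standard Gaussian Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Park and Kim track the central subspace of a data stream by a perturbation update whose one-step error is $O_p(t^{-2})$. They leave open whether the iterated update converges. We study their algorithm in exact arithmetic, with standard Gaussian predictors and an exact start at time $t_0$. In every such regression that satisfies their assumptions and has a proper, nonzero central subspace, the probability of convergence to that subspace tends to zero as $t_0\to\infty$.

The size of the error depends on an explicit function $\alpha$ of the kernel eigenvalues. If $\alpha<3/2$, the tracking error stays $o_p(t_0^{-1/2})$, and for $1<\alpha<3/2$ its eventual order is exactly $t_0^{\alpha-2}$. If $\alpha>3/2$, then with probability bounded away from zero the tracked vector becomes nearly orthogonal to the exact one at some time within $o(t_0)$ steps. An explicit family with three predictors exhibits both regimes. Any infinite deterministic restart schedule that gives strong consistency throughout this family needs $T^{1-o(1)}$ exact eigendecompositions in the first $T$ observations.

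## 1 Introduction

**Preliminaries.** The central subspace $\mathcal S_{Y|X}$ is the smallest subspace onto which a predictor $X\in\mathbb R^p$ can be projected without losing information about a response $Y$. Directional regression [11] estimates it through an eigenproblem built from two inverse moments. Kim, Park and Kim [10] maintain this eigenproblem along a stream and prove that its exact solution is root-$t$ consistent. To avoid solving it repeatedly, they advance each eigenpair by first-order perturbation. Their Proposition 2 bounds the error of one step taken from an exact eigenpair by $O_p(t^{-2})$. Their Appendices A.5 and D leave the stability of repeated steps open.

**Related work.** The one-step formula is classical [9]. It was used for online principal components by Hegde et al. [7], compared numerically with other trackers by Cardot and Degras [5], and brought to online sliced inverse regression by Cai, Li and Zhu [4]. Those recursions have no moving metric, and our theorems make no claim about them. In numerical continuation, it is well known that a predictor without a corrector can drift [2]. Adding up the one-step errors suggests a drift of order at most $1/t_0$. We know of no earlier analysis that identifies the larger errors or the threshold found here.

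**Challenges.** After one step, the tracked eigenvalue is slightly wrong. The pseudoinverse in the update then becomes the inverse of a nearly singular matrix. The recursion is therefore not a smooth Euler scheme, and its errors can multiply. In the unstable regime they pass through three different dynamics before they become visible.

**Our contribution.** We separate the singular part of the update from its smooth part and follow the error through all three stages.

1. It first grows like a power of the number of steps, with a random amplitude, as in generalized Pólya urns [8].
2. It then drives the tracked eigenvalue toward the exact one, which makes the inverse more singular.
3. Finally, the ratio of the two errors follows a random version of Boole's transformation [1, 3]. Since that transformation preserves Lebesgue measure, the logarithm of the eigenvector error behaves like a centered random walk. It can thus climb by a multiple of $\log t_0$ with nonvanishing probability.

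The third stage uses the regeneration method for Markov additive processes [13].

**Main theoretical results.** For standard Gaussian predictors, Theorem 1 answers the convergence question negatively. Theorems 2 and 3 locate the threshold $\alpha=3/2$ and the time at which the instability appears. Corollary 4 gives the lower bound on restarts. Section 4 contains the example, and Appendix A contains the proofs.

## 2 The Perturbation Update and Its Instability Index

### 2.1 The Streaming Eigenproblem

**Kernel and metric.** Let $X\sim N(0,I_p)$ and fix response slices $I_1,\dots,I_H$. Put
$$A_l=E[X\mathbf 1\{Y\in I_l\}],\qquad B_l=E[(XX^\top-I)\mathbf 1\{Y\in I_l\}],\qquad \mathsf T=\sum_lA_lA_l^\top .$$
The kernel of [10] is $K^\star=2\sum_lB_l^2+2\mathsf T^2+2\operatorname{tr}(\mathsf T)\mathsf T$.

Let $\bar Z_t$ collect the running averages of $(1,X,XX^\top)\mathbf 1\{Y\in I_l\}$. We need only one property of the symmetric estimator $\widehat K_t^\star$ of [10]. It is a function of $(\bar Z_t,1/t)$ that is smooth near $(E\bar Z_1,0)$ and equals $K^\star$ there. With $\widehat\mu_t$ and $\widehat\Sigma_t$ the sample mean and covariance, set
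$$S_t=\widehat\Sigma_t+\frac{\rho_0}{t}I,\qquad D_{t+1}=D_t+\frac{\widehat K^\star_{t+1}-D_t}{t+1}\qquad(t\ge t_0).$$
Here $\rho_0>0$ is fixed. The initial value $D_{t_0}$ may be $\widehat K^\star_{t_0}$ or the average of $\widehat K_1^\star,\dots,\widehat K_{t_0}^\star$.

**The update.** Write $\Delta$ for a forward difference. For each $j\le d$, start from the exact $j$th generalized eigenpair of $(D_{t_0},S_{t_0})$. Suppressing $j$, iterate
$$
\begin{aligned}
\delta_t&=\widehat\beta_t^\top(\Delta D_t-\widehat\lambda_t\Delta S_t)\widehat\beta_t,&
r_t&=(\Delta D_t-\widehat\lambda_t\Delta S_t)\widehat\beta_t-\delta_tS_t\widehat\beta_t,\\
\widehat\lambda_{t+1}&=\widehat\lambda_t+\delta_t,&
\widehat\beta_{t+1}&\propto\widehat\beta_t+(\widehat\lambda_tS_t-D_t)^+r_t,
\end{aligned}\tag{1}
$$
with $\widehat\beta_t^\top S_t\widehat\beta_t=1$ and $+$ the Moore–Penrose inverse. As in Algorithm 1 of [10], the pairs are updated separately, and orthonormalization is used only to report their span. Let $\mathrm{Err}_t\in[0,1]$ be the operator-norm distance between the orthogonal projectors onto this span and onto $\mathcal S_{Y|X}$.

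### 2.2 The Index

Let $(\lambda_k,v_k)$ be the ordered orthonormal eigenpairs of $K^\star$. For $j\le d$, define
$$g_k=\frac{\lambda_j}{\lambda_j-\lambda_k}\quad(k\ne j),\qquad m_j=2+\sum_{k\ne j}g_k,\qquad \alpha_j=\max_{k\ne j}\Big(-\frac{g_k}{m_j}\Big),\tag{2}$$
the last when $m_j\ne0$. Let $\mathcal U_j$ be the span of the $v_k$ that attain the maximum.

For the leading direction, $m_1>0$ and $\alpha_1<0$. For the last direction, $m_d<0$ implies
$$\alpha_d=-1/m_d,\qquad \mathcal U_d=\mathcal S_{Y|X}^\perp .$$

## 3 Large-Sample Theory for the Iterated Update

**Notation and assumptions.** We assume throughout:

**(A)** The observations are i.i.d. with $X\sim N(0,I_p)$. The slices are fixed and have positive probability. For some $1\le d<p$, we have $\lambda_1>\dots>\lambda_d>0=\lambda_{d+1}=\dots=\lambda_p$ and $\mathcal S_{Y|X}=\operatorname{span}(v_1,\dots,v_d)$.

This implies (A0)–(A5) of [10]. The *tracking error* $|e_t|$ is the tangent of the $S_t$-angle between $\widehat\beta_{t,j}$ and the exact $j$th generalized eigenvector. The vector $e_t\in v_j^\perp$ is defined in Section A.1. Stochastic orders refer to $t_0\to\infty$ with the model fixed.

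**Inconsistency.**

**Theorem 1 (Failure of convergence).** *Under (A),*
$$\lim_{t_0\to\infty}\mathbb P\{\mathrm{Err}_t\to0\text{ as }t\to\infty\}=0 .$$

**Below the threshold.**

**Theorem 2 (Error floor).** *Assume (A), and fix $j\le d$ with $m_j\ne0$ and $\alpha=\alpha_j<3/2$.*

*(a) For every $a\in(1,3/2)$ with $a\ge\alpha$, we have $\sup_{t\ge t_0}|e_t|=O_p(t_0^{a-2})$.*

*(b) If $\alpha>1$, there is an almost surely nonzero random vector $W\in\mathcal U_j$, whose law does not depend on $t_0$, such that*
$$\limsup_{t\to\infty}|t_0^{2-\alpha}e_t-W|=o_p(1).$$
*If also $j=d$ and $m_d<0$, then $\liminf_t\mathrm{Err}_t\ge t_0^{\alpha-2}(|W|-o_p(1))$.*

Never updating the initial estimate gives error $O_p(t_0^{-1/2})$. As $\alpha\uparrow3/2$, the exponent in (b) approaches this trivial one. Beyond the threshold, the update can do far worse.

**Above the threshold.**

**Theorem 3 (Loss of the tracked direction).** *Assume (A), and fix $j\le d$ with $m_j\ne0$ and $\alpha=\alpha_j>3/2$. Put $\theta=2/(2\alpha-1)<1$, and let $\iota>0$.*

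*(a) The maximum of $|e_t|$ over $0\le t-t_0\le t_0^{\theta-\iota}$ is $o_p(t_0^{-1/2})$.*

*(b) There is $c>0$ such that*
$$\liminf_{t_0\to\infty}\mathbb P\Big\{\max_{0\le t-t_0\le t_0^{\theta+\iota}}|e_t|\ge c\Big\}\ge\frac{3\theta}5-\iota .$$

*(c) We have*
$$\liminf_{t_0\to\infty}\mathbb P\Big\{\min_{0\le t-t_0\le t_0^{\theta+\iota}}\angle(\widehat\beta_{t,j},\mathcal U_j)\le\iota\Big\}>0 .$$

When $-2/3<m_d<0$, part (c) says that the reported subspace comes to contain a direction that is almost pure noise. Its error is then at least $\cos\iota$. The exact eigenspace has error $o_p(1)$ throughout the same period.

**Restarts.** A *schedule* is an infinite deterministic sequence $t_1<t_2<\cdots$ of times at which the tracked pairs are replaced by exact ones. The matrices $D_t$ and $S_t$ are not reset.

**Corollary 4 (Number of exact eigendecompositions).** *Assume (A).*

*(a) If $m_j\ne0$ and $\alpha_j<3/2$ for all $j\le d$, every sufficiently fast-growing schedule gives $\mathrm{Err}_t\to0$ almost surely.*

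*(b) Suppose $-2/3<m_d<0$, and put $\theta=2/(2\alpha_d-1)$. If $t_{i+1}-t_i\ge t_i^{\theta+\iota}$ infinitely often for some $\iota>0$, then $\limsup_t\mathrm{Err}_t=1$ almost surely. Hence a strongly consistent schedule has at least $T^{1-\theta-o(1)}$ restarts up to time $T$.*

*(c) A schedule that is strongly consistent for every model of Section 4 has $T^{1-o(1)}$ restarts up to time $T$.*

## 4 An Explicit Example

**Model.** Let $p=3$, let $Y$ be binary with its two values as slices, and suppose that
$$\mathbb P(Y=1\mid X=x)=\exp\{-(ax_1^2+bx_2^2)/2\},\qquad a>b>0 .$$
Given $Y=1$, the predictor is centered Gaussian with covariance $\operatorname{diag}\{1/(1+a),1/(1+b),1\}$. The blocks $A_l$ vanish, and the two blocks $B_l$ are negatives of each other. Hence
$$K^\star=4\,\mathbb P(Y=1)^2\operatorname{diag}\Big\{\frac{a^2}{(1+a)^2},\frac{b^2}{(1+b)^2},0\Big\},$$
and (A) holds with $d=2$. The ratio $\rho=\lambda_2/\lambda_1$ takes every value in $(0,1)$, and $m_2=(3-4\rho)/(1-\rho)$.

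**Findings.** Table 1 applies the theorems to the second direction. As $\rho\downarrow3/4$, the exponent $\theta$ tends to zero.

Table 1: Two regimes in the example.

| Range of $\rho$ | Instance $(a,b)$ | $\alpha_2$ | Behavior in this instance |
|---|---|---|---|
| $(11/14,\,4/5)$ | $(3,2)$ | $17/13$ | The eventual tracking error has order $t_0^{-9/13}$. |
| $(3/4,\,11/14)$ | $(6,3)$ | $15/4$ | With probability bounded away from zero, $\mathrm{Err}_t\ge\cos\iota$ at some time within $t_0^{4/13+\iota}$ steps. |

## 5 Discussion

**Conclusion and future work.** The one-step guarantee of [10] cannot be strengthened to convergence. Under its assumptions, it cannot even be strengthened to a uniform $o_p(1)$ bound over $t_0^c$ steps, for any $c>0$. The experiments in [10] stop at $2.5t_0$, where the floor of Theorem 2 is of smaller order than the sampling error.

Theorem 3 concerns the worst error along the stream, and does not say that the error stays large. Theorems 2 and 3 do not cover the boundary cases $m_j=0$ and $\alpha_j=3/2$. Truncating the pseudoinverse, adding a corrector, or feeding the orthonormalized basis back when $d>1$ gives a different recursion, which would need its own analysis.

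## A Detailed Asymptotic Theory and Proofs

### A.1 The one-step expansion

Fix $j$ with $m=m_j\ne0$. Let $\mathcal F_t$ be the history up to time $t$, and put $L=\log t_0$. Positive constants $c,C$ may change from line to line.

Let $V$ have columns $v_k$, $k\ne j$, and use it to identify $v_j^\perp$ with $\mathbb R^{p-1}$. Put $G=\operatorname{diag}(g_k)$ and $\Gamma=-G/m$. Let $\Pi$ project onto $\mathcal U_j$, which is the top eigenspace of $\Gamma$. In the step from $t$ to $t+1$, write
$$X=X_{t+1},\quad \zeta=v_j^\top X,\quad \xi=V^\top X,\quad U=-\zeta\xi,\quad w=1+|X|^2,\quad h=w/t,$$
$$q=U^\top GU+(\zeta^2-1)^2,\qquad \phi=G\{(\xi^\top G\xi+\zeta^2-1)I-\zeta^2G\}U .$$
Then $EUU^\top=I$ and $Eq=m$.

Define
$$\Theta_t=\|S_t-I\|+|\widehat\mu_t|+\|D_t-K^\star\|+\|\widehat K^\star_{t+1}-K^\star\| .$$
Let $\mathcal G$ be the event that $\Theta_t\le t^{-1/2}\log t$ and $|X_{t+1}|\le\log t$ for all $t\ge t_0$. The law of the iterated logarithm and the Borel–Cantelli lemma give $\mathbb P(\mathcal G)\to1$. Pathwise estimates for the algorithm are asserted on $\mathcal G$. In particular,
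$$\Delta D_t=O(\Theta_t/t),\qquad \Delta S_t=(XX^\top-I)/t+O(w^{1/2}\Theta_t/t+w/t^2).\tag{3}$$

We write $\mathsf M(a)$ for a term of the form
$$\mathcal L[XX^\top-I]/t+O(a\,t^{-3/2}\log^2t),$$
where $\mathcal L$ is an $\mathcal F_t$-measurable linear map of norm $O(a)$. Its first part is a martingale difference. We set $\mathcal L=0$ whenever the norm bound fails, which changes nothing on $\mathcal G$. By (3), any $\mathcal F_t$-measurable linear map of norm $O(a)$, applied to $(\Delta D_t,\Delta S_t)$, gives a term $\mathsf M(a)$.

Near $(K^\star,I)$, the $j$th generalized eigenpair $(\nu,b)$ of $(D,S)$ is smooth. Gram–Schmidt applied to $(b,V)$ in the $S$-metric gives a smooth frame $F$, with first column $b$, such that
$$F^\top SF=I,\qquad F^\top DF=\nu\operatorname{diag}(1,\mathsf N).$$
At $(K^\star,I)$ we have $F=(v_j,V)$ and $(I-\mathsf N)^{-1}=G$. Define $e_t$ and $\epsilon_t$ by
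$$\widehat\beta_t\propto F_t(1,e_t),\qquad \widehat\lambda_t=\nu_t(1+\epsilon_t),$$
and put $\eta=|e_t|+|\epsilon_t|+t^{-1/2}\log^2t$. We often omit the subscript $t$.

**Lemma 5.** *There is $c_0>0$ such that, if $|e|+|\epsilon|\le c_0$ and $\epsilon\ne0$, then*
$$\widehat\beta_{t+1}\propto F_{t+1}(1-\kappa,\ e+\psi+\kappa g),$$
*where*
$$
\begin{aligned}
g&=GU/t+O(h\eta),\\
\kappa&=\frac{U^\top e+O(w\eta|e|)}{t\epsilon}=\{1+O(h)\}\,\mathsf M(|e|/|\epsilon|),\\
\psi&=\mathsf M(|e|+|\epsilon|)+\phi/t^2+O(\eta h^2).
\end{aligned}
$$
*Moreover,*
$$\Delta\epsilon=\mathsf M(|e|+|\epsilon|)-q/t^2+O(\eta h^2),$$
*and this last $\mathsf M$ term equals $2U^\top e/t+O(h|\epsilon|+h\eta|e|)$. At $t=t_0$, the conclusions hold with $\kappa=0$.*

*Proof.* Work in the frame at time $t$, divide $D$ by $\nu$, and scale the tracked vector to $\beta=(1,e)$. The definition of $\delta$ gives $\beta^\top r=0$, so $r=(-e^\top r_\perp,r_\perp)$. The vector $r_\perp$ is linear in the increments and equals $U/t+O(h\eta)$.

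The matrix to be inverted is $\operatorname{diag}\{\epsilon,(1+\epsilon)I-\mathsf N\}$. The updated vector is therefore $\beta^\circ-\kappa_0(1,0)$, where
$$\kappa_0=e^\top r_\perp/\epsilon,\qquad \beta^\circ=\big(1,\ e+\{(1+\epsilon)I-\mathsf N\}^{-1}r_\perp\big).\tag{4}$$
The change of frame is $I+O(h)$. In the new frame, write $\beta^\circ$ as $c_1(1,e+\psi)$ and $(1,0)$ as $c_2(1,-g)$, with $c_i=1+O(h)$. Taking $\kappa=\kappa_0c_2/c_1$ proves the representation and both formulas for $\kappa$.

The quantities $g$, $\psi$ and $\Delta\epsilon$ are smooth functions of $(D,S,e,\epsilon,\Delta D,\Delta S)$, also at $\epsilon=0$. They vanish when the increments vanish. At $(e,\epsilon)=0$, the pair $(1+\delta,\beta^\circ)$ is the first-order expansion of the new exact eigenpair. Hence the linear parts of $\psi$ and $\Delta\epsilon$ in the increments have norm $O(|e|+|\epsilon|)$.

Up to $O(\eta h^2)$, their quadratic parts can be computed at $(D,S,e,\epsilon)=(K^\star,I,0,0)$, with increments $(0,(XX^\top-I)/t)$. There, the new exact pair $(\nu',(1,y))$ solves
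$$1=\nu'\{1+(\zeta^2-1-U^\top y)/t\},\qquad \mathsf Ny=\nu'\{y-U/t+(\xi\xi^\top-I)y/t\}.$$
Using $\xi\xi^\top GU=(\xi^\top G\xi)U$, we obtain
$$\nu'=1-(\zeta^2-1)/t+q/t^2+O(h^3),\qquad y=GU/t-\phi/t^2+O(h^3).$$
The update omits the quadratic terms. This gives the formulas for $g$, $\psi$ and $\Delta\epsilon$.

Let $a_0$ be the top-left entry of $\Delta D-\Delta S$. The linear part of $\Delta\epsilon$ is $\delta-(1+\epsilon)a_0$, and $\delta=a_0+2U^\top e/t+O(h|\epsilon|+h\eta|e|)$. This gives the stated form of that part.

At $t_0$, the pseudoinverse selects the solution that is Euclidean-orthogonal to $b$. The updated vector is again $\beta^\circ-\kappa_0(1,0)$, now with $\kappa_0=O(h\eta)$, because $F^\top F=I+O(\eta)$. The effect of $\kappa_0$ is absorbed in the remainder of $\psi$. □

### A.2 The linear phase

**Lemma 6.** *Let $y_{n+1}=J_ny_n+\mu_n+\rho_n$ be adapted, where the $J_n$ are deterministic diagonal matrices with entries in $[0,1]$. Suppose that, before a stopping time $T$,*
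$$E(\mu_n\mid\mathcal F_n)=0,\qquad E(|\mu_n|^2\mid\mathcal F_n)\le b_n(1+|y_n|)^2,$$
*and $|\rho_n|\le c_nw_n^3(1+|y_n|)$ on an event $\mathcal G$. Here $b_n,c_n$ are deterministic, $w_n\ge0$ and $Ew_n^3\le C$. Then, for $0<\iota\le1$,*
$$\mathbb P\Big\{\mathcal G,\ \sup_{n\le T}|y_n-J_{n-1}\cdots J_0y_0|>\iota(1+|y_0|)\Big\}\le C\iota^{-2}\sum_n(b_n+c_n).$$

*Proof.* Stop also when the deviation first exceeds $\iota(1+|y_0|)$. Before then, $1+|y_n|\le2(1+|y_0|)$. Each diagonal entry of $J_{n-1}\cdots J_{i+1}$ is monotone in $i$ and lies in $[0,1]$. Summation by parts thus bounds the deviation by
$$C\sup_n\Big|\sum_{i<n}\mu_i\Big|+\sum_i|\rho_i|,$$
with both sums stopped. Apply Doob's and Markov's inequalities. □

Drive the following recursion by $X_{t_0+1},X_{t_0+2},\dots$, indexing the noise by the step:
$$\bar\epsilon_n=-\sum_{i\le n}q_i,\qquad \bar e_1=\phi_1,\qquad \bar e_{n+1}=\Big(I+\frac{GU_{n+1}U_{n+1}^\top}{\bar\epsilon_n}\Big)\bar e_n+\phi_{n+1}.$$
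Its law does not depend on $t_0$. Since $\bar\epsilon_n\ne0$ almost surely, Lemma 5 and induction give
$$t_0^2(e_{t_0+n},\epsilon_{t_0+n})-(\bar e_n,\bar\epsilon_n)=o_p(1)\quad\text{for each fixed }n.\tag{5}$$

**Lemma 7.** *If $a>1$ and $a\ge\alpha$, then $n^{-a}\bar e_n$ converges almost surely to a vector $W$. If $a>\alpha$, then $W=0$. If $a=\alpha$, then $W\in\mathcal U_j\setminus\{0\}$ almost surely.*

*Proof.* Put $y_n=n^{-a}\bar e_n$. Start at a large $N$ and stop when $|\bar\epsilon_n+mn|>n^{2/3}$. The probability of ever stopping tends to zero as $N\to\infty$. Lemma 6 applies with
$$J_n=I+(\Gamma-aI)/n,\qquad b_n=Cn^{-2},\qquad c_n=C(n^{-4/3}+n^{-a}).$$
The products of the $J_n$ tend to the projector $\Pi_a$ onto $\ker(\Gamma-aI)$. Hence
$$\frac{\limsup_n|y_n-\Pi_ay_N|}{1+|y_N|}\to0\quad\text{in probability as }N\to\infty .$$
It follows first that $(y_n)$ is almost surely bounded. It then follows that $(y_n)$ converges to a point in the range of $\Pi_a$.

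Now let $a=\alpha$. Start the homogeneous recursion from $\phi_i$ at step $i$, and let $W_i$ be its limit after division by $n^\alpha$. The same argument shows that $W_i$ exists and that $i^\alpha W_i-\Pi\phi_i\to0$ in probability. Each coordinate of $\phi$ is a nonzero polynomial, so $\mathbb P(W_i\ne0)\to1$. Thus infinitely many $W_i$ are nonzero almost surely.

Changing the sign of $\zeta_i$ changes the sign of $\phi_i$ and preserves $q_i$ and $U_iU_i^\top$. Condition on all the noise except the signs of $\zeta_1,\dots,\zeta_N$. Then $W$ is a fixed vector plus a sum of $N$ fixed vectors with independent uniform signs, the $i$th term being $W_i$. If $k$ of these terms are nonzero, Erdős's inequality [6] bounds each point probability by $2^{-k}\binom{k}{\lfloor k/2\rfloor}$. Letting $N\to\infty$ gives $\mathbb P(W=0)=0$. □

Put $s_t=\sum_{i=t_0}^{t-1}i^{-2}$ and $n_t=t_0^2s_t$. Then $n_t\asymp\min(t-t_0,t_0)$ and $n_\infty\sim t_0$. For fixed $0<\gamma<1/6$, let
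$$T_1=\inf\{t>t_0:\ |e_t|^2\ge t_0^{-2\gamma}s_t\}.$$

**Proposition 8.** *Let $a$ and $W$ be as in Lemma 7. For each $\iota>0$ there is $N$ such that, for all large $t_0$, with probability at least $1-\iota$ we have $T_1>t_0+N$ and*
$$|\epsilon_t+ms_t|\le s_tn_t^{-\gamma/2},\qquad |t_0^2n_t^{-a}e_t-W|\le\iota\qquad(t_0+N\le t\le T_1).\tag{6}$$

*Proof.* The claim on $T_1$ follows from (5). Put
$$\pi_t=\Delta s_t/s_t\le\min(1/n_t,\ t_0^2/t^2),\qquad \pi'_t=s_t^{-1/2}t^{-3/2}\log^2t .$$
Summing over $t\ge t_0+N$ gives, for each fixed $c>0$,
$$\sum\pi_t\le CL,\qquad\sum\pi_tn_t^{-c}\le CN^{-c},\qquad\sum\pi'_t\le CL^2.\tag{7}$$

Start at $t_0+N$ with $N$ large. Stop at $T_1$ or when the first inequality in (6) fails. Before stopping,
$$|\epsilon|\asymp s_t,\quad |e|+|\epsilon|\le Ct_0^{-\gamma}s_t^{1/2},\quad \eta\le Ct_0^{-1/2}L^2,\quad |\kappa|\le Cwt_0^{-\gamma}\pi_t^{1/2}=o(1).$$

*Eigenvalue.* The sequence $f_t=s_tn_t^{-\gamma/2}$ increases. By Lemma 5, $y_t=(\epsilon_t+ms_t)/f_t$ satisfies Lemma 6 with
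$$J_t=f_t/f_{t+1},\qquad b_t=C\pi_tn_t^{-\gamma},\qquad c_t=Ct_0^{-\gamma/2}(\pi_t+\pi'_t).$$
By (5), its initial value tends to zero in probability as $t_0\to\infty$ and then $N\to\infty$. By (7), with probability tending to one in this limit, $|y_t|<1$ up to and including the stopping time. That time is then $T_1$.

*Eigenvector.* Lemma 5 gives
$$e_{t+1}=e+\frac{GUU^\top e}{t^2\epsilon}+\kappa e+\psi+O\big(w^2\eta\pi_t|e|+\kappa^2|e|+|\kappa||\psi|+\kappa^2|g|\big).$$
The second term has conditional mean $\pi_t\{\Gamma+O(n_t^{-\gamma/2})\}e$ and conditional variance $O(\pi_t^2|e|^2)$. Also $\kappa=\{1+O(h)\}\mathsf M(t_0^{-\gamma}s_t^{-1/2})$ and $|\kappa g|\le Cw^2\pi_t|e|$.

Now take $y_t=t_0^2n_t^{-a}e_t$. On this scale, $\psi$ becomes $\mathsf M(1+|y_t|)+O(w^2\pi_tn_t^{1-a})$. Thus Lemma 6 applies with $J_t=I+\pi_t(\Gamma-aI)$ and
$$b_t=C\pi_tn_t^{-2\gamma},\qquad c_t=C\pi_t(n_t^{-\gamma/2}+n_t^{1-a})+Ct_0^{-\gamma}\pi'_t .$$
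The $J_t$ are contractions that fix $W$. The result follows from (5), (7) and Lemma 7. □

*Proof of Theorem 2 and Theorem 3(a).* In the range of (6),
$$|e_t|^2/s_t=t_0^{-2}n_t^{2a-1}|y_t|^2,\qquad |y_t-W|\le\iota.\tag{8}$$
If $a<3/2$, choose $\gamma<3/2-a$. Then (8) excludes $T_1<\infty$ with probability tending to one. The claims about $e_t$ in Theorem 2 follow from (5), (6) and $n_\infty\sim t_0$.

When $\mathcal U_d=\mathcal S_{Y|X}^\perp$, convergence of the frames gives
$$\liminf_t\mathrm{Err}_t\ge\liminf_t|\Pi e_t|/(1+|e_t|^2)^{1/2},$$
which proves the last claim of Theorem 2.

For Theorem 3(a), take $a=\alpha$ and $\gamma$ smaller than the $\iota$ of that theorem. By (8), $T_1$ lies beyond the window with probability tending to one. Before $T_1$ we have $|e_t|\le Ct_0^{-1/2-\gamma}$. □

### A.3 Inconsistency

*Proof of Theorem 1.* Take $j=1$, and write $\beta_t=\widehat\beta_{t,1}$ and $A_t=\widehat\lambda_tS_t-D_t$. Apply Proposition 8 and (8) with $a=5/4$ and $\gamma=1/8$. With probability tending to one, $|e_t|$ stays small and $\widehat\lambda_t$ eventually stays in a compact subset of $(\lambda_2,\lambda_1)$. On this event $A_t^{-1}$ is eventually bounded, so $\Delta\beta_t\to0$ and the sign of $v_1^\top\beta_t$ is eventually constant.

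Now fix $t_0$, constants $M$ and $t_1$, and a sign for $v_1$. Let $\mathcal E$ be the event that $v_p^\top\beta_t\to0$ and that, for all $t\ge t_1$, the bounds defining $\mathcal G$ hold together with
$$\|A_t^{-1}\|\le M,\qquad M^{-1}\le\widehat\lambda_t\le M,\qquad v_1^\top\beta_t\ge1/2 .$$
Since $\mathrm{Err}_t\to0$ implies $v_p^\top\beta_t\to0$, it suffices to prove $\mathbb P(\mathcal E)=0$. Suppose otherwise.

*The residual changes only at second order.* Substitution in (1) gives
$$A_{t+1}(\beta_t+A_t^{-1}r_t)=A_t\beta_t+\delta_t\Delta S_t\beta_t+(\Delta A_t)A_t^{-1}r_t .$$
Let $\varrho_t=v_p^\top A_t\beta_t$, and let $\Upsilon_t=O(h^2)$ be the $v_p$-coordinate of the last two terms. Then $N_t\varrho_{t+1}=\varrho_t+\Upsilon_t$, where the normalizing factor is $N_t=1+\mathsf M(1)+O(h^2)$.

By martingale convergence, $\sum\log N_t$ converges almost surely on $\mathcal E$. Enlarge $t_1$ and shrink $\mathcal E$, keeping its probability positive, so that all products $N_{t,s}=N_t\cdots N_{s-1}$ with $s\ge t\ge t_1$ lie in $[1/2,2]$. Since $K^\star v_p=0$, we have $\varrho_t\to0$ on $\mathcal E$. Therefore
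$$-\varrho_t=\sum_{s\ge t}N_{t,s}\Upsilon_s\qquad\text{on }\mathcal E.\tag{9}$$
In particular, $\varrho_t=O(t^{-1}\log^4t)$, and hence $v_p^\top\beta_t=O(\Theta_t+t^{-1/2})$.

Put $Z=v_p^\top X$ and $\tilde\beta_s=(I-v_pv_p^\top)\beta_s$. In the terms of $\Upsilon_s$ of degree two in the increments, replace $(\beta_s,D_s,S_s)$ by $(\tilde\beta_s,K^\star,I)$ and use (3). This gives
$$\Upsilon_s=s^{-2}f_s(X_{s+1})+O\{w^3s^{-2}(\Theta_s+s^{-1/2})\},$$
$$f_s(X)=-\widehat\lambda_s(\tilde\beta_s^\top X)Z^3+Zf_s^0(X).$$
Here $f_s^0$ is a polynomial of degree at most three that does not involve $Z$, and its coefficients are bounded and $\mathcal F_s$-measurable. Whenever the coefficients of $N_{t,s}f_s$ violate the bounds that hold on $\mathcal E$, replace them by fixed admissible values.

*A small change of the future law violates (9).* Choose a bounded odd function $\chi_0$ with $EZ\chi_0(Z)=0$ and $EZ^3\chi_0(Z)=-1$. Put $\chi(X)=\operatorname{sgn}(v_1^\top X)\chi_0(Z)$. For fixed $u\ge0$ and large $t$, let $\mathbb P_{t,u}$ multiply the density of each of the observations $t+1,\dots,2t$ by $1+u\chi/\sqrt t\in[1/2,3/2]$.

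The variable $Z$ is independent of $Y$ and the other coordinates of $X$ jointly, and $\chi_0(Z)$ is orthogonal to $1,Z,Z^2$. Thus $\bar Z_s$ keeps its mean under $\mathbb P_{t,u}$, and its $L^2$ deviation is $O(s^{-1/2})$. On $\mathcal E$, the quantity $\Theta_s$ is at most a constant times the sum of the deviations of $\bar Z_s$ and $\bar Z_{s+1}$, the average of the earlier deviations, and $s^{-1/2}$. The total remainder in (9) is therefore bounded on $\mathcal E$ by a variable of mean $O(t^{-3/2})$, with a constant independent of $u$.

On the other hand,
$$E\{\chi(X)f_s(X)\mid\mathcal F_s\}=\sqrt{2/\pi}\,\widehat\lambda_sv_1^\top\beta_s\ge c .$$
So under $\mathbb P_{t,u}$, the sum $t^{3/2}\sum_{s\ge t}s^{-2}N_{t,s}f_s$ is a martingale of bounded variance plus a drift. The drift is at least $cu$, and it vanishes when $u=0$. For $y\ge1$ and large $t$, we obtain
$$\mathbb P(\mathcal E,\ t^{3/2}|\varrho_t|>y)\le C/y,\qquad \mathbb P_{t,u}(\mathcal E,\ -t^{3/2}\varrho_t<cu-y)\le C/y,$$
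with $C\ge1$ and $c$ independent of $u$.

Take $y=4C/\mathbb P(\mathcal E)$ and $u=3y/c$. The event $\mathcal H_t=\{t^{3/2}|\varrho_t|\le y\}\in\mathcal F_t$ then satisfies
$$\mathbb P(\mathcal E\cap\mathcal H_t)-\mathbb P_{t,u}(\mathcal E\cap\mathcal H_t)\ge\mathbb P(\mathcal E)/2 .$$
Choose $\mathcal E_t\in\mathcal F_t$ with $\mathbb P(\mathcal E\triangle\mathcal E_t)\to0$. The likelihood ratios are bounded in $L^2$, so also $\mathbb P_{t,u}(\mathcal E\triangle\mathcal E_t)\to0$. The two measures agree on $\mathcal F_t$, so the displayed difference tends to zero. This is a contradiction. □

### A.4 The approach to resonance

From now on, $\alpha>3/2$. The coefficient $\kappa$ becomes important when $t|\epsilon|/|e|$ is of order one. We show that the algorithm is driven toward this state.

**Proposition 9.** *For small fixed $\gamma$, there is a stopping time $T_2$ such that, with probability tending to one, $T_2\le t_0+t_0^{\theta+C\gamma}$ and at $t=T_2$*
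$$t_0^\gamma/2\le t|\epsilon|/|e|\le t_0^\gamma,\qquad t|e|=t_0^{3\theta/5+O(\gamma)}.$$
*The constants do not depend on $\gamma$. Moreover, $|\Pi e|/|e|=1-o_p(1)$ at $T_2$.*

*Proof.* Put
$$\omega=e/|e|,\quad u=U^\top\omega,\quad x=t\epsilon/|e|,\quad \Lambda=t^2|\epsilon|,\quad Q=|e|^2/|\epsilon|=\Lambda/x^2 .$$
Use (6) and (8) with $a=\alpha$. Since $W\ne0$, the time $T_1$ is finite with probability tending to one, and $T_1-t_0=t_0^{\theta(1-\gamma)+o_p(1)}$. At $T_1$ we have $m\epsilon<0$ and
$$\Lambda=t_0^{\theta(1-\gamma)+o_p(1)},\qquad Q=t_0^{-2\gamma+o_p(1)},\qquad|\Pi\omega|=1-o_p(1).$$

Start two clocks at $T_1$, with increments $\Delta\tau=|m|/\Lambda$ and $\Delta\varsigma=x^{-2}$. Let $T_2$ be the first later time at which one of the following fails:
$$|x|>t_0^\gamma,\qquad t_0^{\theta/2}<\Lambda<t_0^{(1+\theta)/2},\qquad Q>t_0^{-3\gamma},\qquad\tau+\varsigma<L.\tag{10}$$
Before $T_2$ we have $t\sim t_0$ and $|x|\le t_0^{3/4}$. The quantities $\epsilon$ and $x$ change by factors $1+o(1)$ at each step. Lemma 5 and Taylor expansion give
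$$
\begin{aligned}
\Delta\log|\epsilon|&=2u/x-2u^2/x^2-q/(t^2\epsilon)+\mathrm{rem},\\
\Delta\log|e|&=u/x+u^2/(2x^2)+u\,\omega^\top GU/(t^2\epsilon)+\mathrm{rem},\\
\Delta|\Pi\omega|^2&=2u\,(\Pi\omega-|\Pi\omega|^2\omega)^\top GU/(t^2\epsilon)+\mathrm{rem}.
\end{aligned}
$$
Each remainder is $O\{t_0^{-c}(\Delta\tau+\Delta\varsigma)\}$ for some $c=c(\gamma)>0$. Indeed, $w\le CL^2$, and
$$\frac\eta{|x|}\le CL^2\Big(\frac\Lambda t\Big)^{1/2}\Big(\frac1\Lambda+\frac1{x^2}\Big),\qquad h+\frac{|\psi|}{|e|}\le\frac{Cw^2(\Lambda+|x|)}{t\Lambda}.$$
Up to powers of $w$, every other remainder is at most $\Delta\tau+\Delta\varsigma$ times one of $\eta$, $1/|x|$ or $1/\Lambda$.

The martingale $\sum u/x$ has supremum $O_p(\sqrt L)$, and it cancels in $\log Q$. After centering, the other displayed terms have total variance $O(t_0^{-c}L)$. The main term in the third line has conditional mean
$$2|\Pi\omega|^2(\alpha-\omega^\top\Gamma\omega)\Delta\tau\ge0 .$$
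Consequently, uniformly for $T_1\le s\le t\le T_2$, we have $|\Pi\omega_t|=1-o_p(1)$ and
$$
\begin{aligned}
\log\Lambda_t&=\theta(1-\gamma)L-2\varsigma_t+\tau_t+o_p(L),\\
\log(Q_t/Q_s)&=3(\varsigma_t-\varsigma_s)+\{2\alpha-1+o_p(1)\}(\tau_t-\tau_s)+o_p(1).
\end{aligned}
$$

The remaining statements hold with probability tending to one. Since $2\alpha-1>2$, we have $\tau\le\gamma L$ until $Q$ first exceeds one. If this happens at time $s$, then afterwards
$$\Delta\tau_t=|m|\Delta\varsigma_t/Q_t\le2|m|\exp\{-3(\varsigma_t-\varsigma_s)\}\Delta\varsigma_t,$$
which adds only $O(1)$ to $\tau$. Therefore
$$\log\Lambda=\theta L-2\varsigma+O(\gamma L),\qquad\log x^2=\theta L-5\varsigma+O(\gamma L).$$
As $|x|\ge1$, we get $\varsigma\le\theta L/5+O(\gamma L)$. For small $\gamma$, only the first condition in (10) can fail. At $T_2$ we then have $\varsigma=\theta L/5+O(\gamma L)$, which gives the claimed size of $t|e|=\Lambda/|x|$. Finally, $T_2-T_1\le\tau_{T_2}\max\Lambda/|m|\le t_0^{\theta+C\gamma}$. □

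### A.5 Random Boole transformations

Let $\bar u_n$ be i.i.d. products of two independent standard normal variables. Their density is the Bessel function $K_0(|u|)/\pi$. It is positive and symmetric, with a logarithmic singularity at zero, exponential tails, and logarithmic derivative $O(1+1/|u|)$. Define
$$\mathcal B(x,u)=(x+2u)(1-u/x)=x+u-\frac{2u^2}x=\frac{9x}8-\frac2x\Big(u-\frac x4\Big)^2,$$
and consider the chain
$$\bar x_{n+1}=\mathcal B(\bar x_n,\bar u_n),\qquad \ell_{n+1}=\ell_n-\log|1-\bar u_n/\bar x_n|.\tag{11}$$
Put $R(x)=|x|+1/|x|$ and $R_n=R(\bar x_n)$. The *size* of a time interval $[a,b]$ is
$$\log(1+b-a)+\max_{a\le n\le b}\log R_n+\max_{a\le n\le b}|\ell_n-\ell_a| .$$

**Lemma 10.** *For every $\bar x_0\ne0$ there are randomized stopping times $\sigma_0<\sigma_1<\cdots$, with $\bar x_{\sigma_i}\in[1/2,2]$, such that:*

*(a) The size of $[0,\sigma_0]$ exceeds $y$ with probability at most $CR_0\exp(-cy)$. Given the history up to $\sigma_i$, the size of $[\sigma_i,\sigma_{i+1}]$ exceeds $y$ with probability at most $C\exp(-cy)$.*

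*(b) The increments $\ell_{\sigma_{i+1}}-\ell_{\sigma_i}$ are i.i.d., nondegenerate and centered. Their law does not depend on $\bar x_0$.*

*Proof.* *Returns to a compact set.* Let $\mathcal V(x)=|x|^{1/4}+|x|^{-1/2}\ge1$ and $\vartheta\in\{0,\pm1/8\}$. With $k=\bar u_0/x$,
$$
\begin{aligned}
E_x\{\mathcal V(\bar x_1)\exp(\vartheta\Delta\ell_0)\}
={}&|x|^{1/4}E|1+2k|^{1/4}|1-k|^{1/4-\vartheta}\\
&+|x|^{-1/2}E|1+2k|^{-1/2}|1-k|^{-1/2-\vartheta}.
\end{aligned}\tag{12}
$$
For $a,b>-1$, Taylor expansion and the exponential tails give, as $|x|\to\infty$,
$$E|1+2k|^a|1-k|^b=1+\{(2a-b)^2/2-2a-b/2+o(1)\}x^{-2}.$$
For the first term of (12), the coefficient is below $-1/3$.

As $x\to0$, the first term is $O(|x|^{-3/8})$. The second is $O(|x|^{-1/8})$, because one of $|x+2u|$ and $|x-u|$ is always at least $|x|$.

Hence (12) is at most $\{1-1/(4R(x)^2)\}\mathcal V(x)$ outside a set $\mathcal J=\{R\le B\}$ with $B$ large, and it is bounded on $\mathcal J$. From time one until the first return to $\mathcal J$, the processes $\mathcal V(\bar x_n)\exp\{\vartheta(\ell_n-\ell_0)\}$ are therefore supermartingales, and $E\sum R_n^{-2}\le CR_0$. The return time is at most $1+(\max R_n^2)\sum R_n^{-2}$. The maximal inequality now shows that the size of this interval has tail at most $CR_0\exp(-cy)$.

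*Regeneration.* At $\bar x_0=1$ and $(\bar u_0,\bar u_1)=(0,1/2)$, the map $(\bar u_0,\bar u_1)\mapsto(\bar x_2,\ell_2-\ell_0)$ has value $(1,\log2)$ and Jacobian determinant $3$. So there are intervals $\mathcal K\subset[1/2,2]$ around $1$ and $\mathcal I$ around $\log2$ with the following property. From every point of $\mathcal K$, the law of $(\bar x_2,\ell_2-\ell_0)$ dominates a fixed positive multiple of the uniform law on $\mathcal K\times\mathcal I$.

At each even time at which the chain is in $\mathcal K$, split the next two-step transition into this uniform component and a remainder. Let the $\sigma_i$ be the end times of the transitions that use the uniform component. Each $\bar x_{\sigma_i}$ is uniform on $\mathcal K$ and independent of $\ell_{\sigma_0},\dots,\ell_{\sigma_i}$. The increments in (b) are thus i.i.d. Each contains an independent uniform summand, so they are nondegenerate.

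The transition density of $\bar x$ is locally bounded below on $\{\bar x_1/\bar x_0<9/8\}$. From any point of $\mathcal J$, a regeneration therefore occurs within five steps with probability bounded below. The number of returns to $\mathcal J$ before the next regeneration thus has a geometric tail. Sizes are subadditive, which proves (a).

*Zero mean.* For $u\ne0$, the two solutions $x$ of $\mathcal B(x,u)=y$ increase with $y$ and sum to $y-u$. Thus $\mathcal B(\cdot,u)$ preserves Lebesgue measure, as Boole observed [3].

A recurrent irreducible chain has a unique invariant measure up to scale. This measure equals the expected occupation measure of one excursion from any set of positive measure, started from its restriction to that set [12, Theorem 10.0.1]. Our chain is recurrent and irreducible by (a). So the chain observed on $\mathcal K$ is stationary under the uniform law, and, with $\tau_{\mathcal K}$ the return time,
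$$\int_{\mathcal K}E_x\sum_{n<\tau_{\mathcal K}}f(\bar x_n,\bar u_n)\,dx=\int_{\mathbb R}Ef(x,\bar u_0)\,dx\tag{13}$$
for nonnegative or integrable $f$.

Split $-\log|1-u/x|$ into its even and odd parts in $u$. The even part is $-\frac12\log|1-u^2/x^2|$. It is integrable, and its integral vanishes because $\int_0^\infty\log|1-x^{-2}|\,dx=0$. The odd part is square integrable. By (13), its stopped sum is an $L^2$-bounded martingale. Hence the increment of $\ell$ over a stationary excursion from $\mathcal K$ has mean zero.

By the ergodic theorem, $\ell-\ell_0$ at the $i$th return, divided by $i$, converges to a limit of mean zero. The first $i$ regeneration cycles contain $O(i)$ returns almost surely. A nonzero cycle mean would therefore force this limit to have a fixed strict sign, which is impossible. □

### A.6 Loss of direction and the restart bound

*Proof of Theorem 3(b).* Fix a small $\gamma_1>0$. Apply Proposition 9 with $\gamma$ a sufficiently small multiple of $\gamma_1$.

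*The recursion near resonance.* From $T_2$ on, write $e_t=z_t\omega_t/t$. Here $z_t$ may have either sign, and $\omega_{t+1}$ is the unit vector along $\omega_t+t(\psi+\kappa g)/z_t$. Put
$$x_t=t^2\epsilon_t/z_t,\qquad u=U^\top\omega_t,\qquad R=R(x_t),\qquad\eta^*=|e_t|+t_0^{-\gamma_1}.$$
Given the past, $u$ has the law of $\bar u_0$. Suppose that $|z|\ge t_0^{\gamma_1}$, that $|x|\le t$, and that $w^2R\eta^*$ is small. Lemma 5 gives
$$\frac{t(\psi+\kappa g)}z=O(w^2Rt_0^{-\gamma_1}),\qquad\kappa=\frac ux+O(wR\eta^*),\qquad\frac{\Delta\epsilon}\epsilon=\frac{2u}x+O(w^2R\eta^*).\tag{14}$$
In particular,
$$x_{t+1}=\mathcal B(x_t,u)+O\{(wR)^C\eta^*\},\qquad \Delta\log|e_t|=-\log|1-\kappa|+O(w^2Rt_0^{-\gamma_1}).$$

*One step of a coupling.* The map $\mathcal B$ expands distances in $x$, so we adjust the noise at each step. Suppose $|x-\bar x|\le\mathsf d$ and $\eta^*\le\mathsf d$. Let $\Phi(u)$ solve $\mathcal B(\bar x,\Phi(u))=\mathcal B(x,u)$ on the corresponding branch:
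$$\Phi(u)=\frac{\bar x}4+\operatorname{sgn}\Big(u-\frac x4\Big)\Big\{\frac{\bar x}x\Big(u-\frac x4\Big)^2+\frac9{16}\bar x(\bar x-x)\Big\}^{1/2}.$$
Put $M=\mathsf d^{-c}$ with $c$ small. Restrict $u$ to the set where $|u|\le M$ and $u$ is at distance at least $1/M$ from $0$, $x/4$ and $x$. The complement of this set and the event $w>M$ have probability $O(M^{-1/2})$. On this set,
$$|\Phi(u)-u|+|\Phi'(u)-1|\le(RM)^C\mathsf d,$$
provided the right side is small.

By change of variables and the bound on the logarithmic derivative of the density, the image of the restricted law is within total variation $(RM)^C\mathsf d+O(M^{-1/2})$ of the law of $u$. Maximal coupling gives a variable $\bar u$ with exactly that law, independent of the past, which equals $\Phi(u)$ except with this probability.

Use $\bar u$ in (11). We conclude that there are constants $c,C$ such that, whenever $R(\bar x)^C\mathsf d^c\le1$, the following hold outside an event of conditional probability at most $R(\bar x)^C\mathsf d^c$:
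$$|x_{t+1}-\mathcal B(\bar x,\bar u)|\le R(\bar x)^C(\eta^*)^{1/2},\qquad\big|\Delta\log|e_t|-\Delta\ell\big|\le R(\bar x)^C\mathsf d^c.\tag{15}$$
The first bound does not involve $\mathsf d$, so discrepancies in $x$ do not accumulate.

*Iterating the coupling.* Start (11) from $\bar x_0=x_{T_2}$ and $\ell_0=\log|e_{T_2}|$. If the coupling fails, continue (11) with independent noise. For a large constant $A$, let $n_*$ be the first regeneration time at which $\ell$ lies outside the interval $(-(1-2\gamma_1)L,-A)$.

Put $\bar\eta_n=\exp(\ell_n)+t_0^{-\gamma_1}$. While $\log|e|$ and $\ell$ differ by at most one, we have $\eta^*\asymp\bar\eta_n$. By (15), the failure probability at step $n$, the new discrepancy in $\ell$, and the current discrepancy in $x$ are each at most
$$p_n=(R_{n-1}R_n)^C(\bar\eta_{n-1}+\bar\eta_n)^c,$$
where index $-1$ is read as $0$. This number is known before step $n$. We now bound $\Xi=\sum_{n\le n_*}p_n$.

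By Lemma 10(a), the initial interval $[0,\sigma_0]$ has size at most $C\gamma L$ with probability tending to one. It contributes at most $t_0^{C\gamma-c\gamma_1}=o(1)$ to $\Xi$, and
$$\ell_{\sigma_0}=-\{1-3\theta/5+O(\gamma)\}L .$$
By Lemma 10(b) and Donsker's theorem, the walk $(\ell_{\sigma_i})$ exits after $O_p(L^2)$ cycles. It exits at the upper end with probability
$$3\theta/5+O(\gamma_1)+o(1).\tag{16}$$
The largest of these cycles has size $O_p(\log L)$. Thus $n_*$ and $\max_{n\le n_*}R_n$ are at most $t_0^{C\gamma}$ with probability tending to one. While the coupling holds, the conditions $|z|\ge t_0^{\gamma_1}$ and $|x|\le t$ then persist, and (14) shows that $\omega$ moves by $o_p(1)$ in total. The terms $t_0^{-\gamma_1}$ contribute $o_p(1)$ to $\Xi$.

Let $\mathsf Y_i$ be the size of cycle $i$. The rest of $\Xi$ is at most
$$\Xi'=\sum_{\sigma_i<n_*}\exp(c\ell_{\sigma_i}+C\mathsf Y_i).$$
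From any point of $[-A-k,-A)$, the walk passes $-A$ within $Ck^2$ steps with probability bounded below, by the central limit theorem. Its expected number of visits to that interval before passing $-A$ is therefore $O(k^2)$. For a small $\vartheta\in(0,1)$, subadditivity and Lemma 10(a) give
$$E(\Xi')^\vartheta\le C\sum_{k\ge1}k^2\exp\{-c\vartheta(A+k-1)\}\le C\exp(-c\vartheta A).$$
Hence $\Xi\to0$ in probability as $t_0\to\infty$ and then $A\to\infty$.

For any $\iota'>0$, the probability of a failure while the partial sums of the $p_n$ are at most $\iota'$ is itself at most $\iota'$. So, in the same limit, the coupling holds through $n_*$ with probability tending to one, and its discrepancies tend to zero. Small $\Xi$ also keeps $|e|\le c_0/2$ through $n_*$. On the event of an upper exit, at time $t=T_2+n_*$ we thus have
$$\exp(-A-1)\le|e_t|\le c_0/2,\qquad x_t\in[1/4,4],\qquad|\Pi\omega_t|=1-o_p(1).\tag{17}$$
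Also $t+1\le t_0+t_0^{\theta+C\gamma}$. Choosing $\gamma_1$ small and $A$ large in (16) proves (b). □

*Proof of Theorem 3(c).* Fix $A$ so that (17) has probability bounded away from zero. Take one further step, and write $e=\bar z\omega$. Now $|\epsilon|\asymp1/t$. With $\beta=(1,e)$ and $X=(\zeta,\xi)$, equations (1) and (3) give
$$tr=-(\beta^\top X)\{X-\beta\,\beta^\top X/|\beta|^2\}+o(1).$$
By (4), $\kappa=\tilde u/x+o(1)$, where
$$\tilde u=-\frac{(\zeta+\bar z\,\omega^\top\xi)(\omega^\top\xi-\bar z\zeta)}{1+\bar z^2}.$$
Given the past, $\tilde u$ is again a product of independent standard normal variables. Its density is bounded below near $x$. So, for small $\iota$, the event $|1-\kappa|\le\iota|e|/4$ has conditional probability at least $c\iota\exp(-A)-o(1)$.

By Lemma 5, the new vector has coordinates proportional to $(1-\kappa,e+o(1))$. On this event it lies within angle $\iota/2$ of the line through $(0,\omega)$. The frame tends to $(v_j,V)$ and $|\Pi\omega|\to1$, which proves (c). □

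*Proof of Corollary 4.* The proofs of Theorems 2 and 3 use only three facts about time $t_0$. The start is exact, later observations are i.i.d. and independent of the past, and $\mathcal G$ has probability tending to one. They therefore apply from each restart.

(a) By Theorem 2, if $t_i$ is large enough, all tracking errors between $t_i$ and $t_{i+1}$ are below $1/i$ with probability at least $1-2^{-i}$. The Borel–Cantelli lemma and the convergence of $(D_t,S_t)$ give the claim.

(b) Fix $n$ and $b<1$, and let $\mathcal E=\{\sup_{t\ge n}\mathrm{Err}_t\le b\}$. Suppose $\mathbb P(\mathcal E)>0$. Choose $\mathcal E_i\in\mathcal F_{t_i}$ with $\mathbb P(\mathcal E\triangle\mathcal E_i)\to0$, so that $\mathbb P(\mathcal E\mid\mathcal E_i)\to1$. The three facts still hold under $\mathbb P(\cdot\mid\mathcal E_i)$.

Apply Theorem 3(c) along the long gaps, with a sufficiently small tolerance. Since $\mathcal U_d=\mathcal S_{Y|X}^\perp$, the error exceeds $b$ before the next restart with conditional probability bounded away from zero. This contradiction proves that $\limsup_t\mathrm{Err}_t=1$ almost surely. A strongly consistent schedule must therefore have $t_{i+1}-t_i<t_i^{\theta+\iota}$ eventually, for every $\iota>0$. This gives the count.

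(c) In Section 4, $\theta$ takes arbitrarily small positive values. Apply (b). □
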